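\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Replacing Communication Links by Power Lines:
Limits of Linear Time-Invariant Frequency Control
Under Unknown Inertia and Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a power line can substitute for a failed communication link in optimal frequency control. We use the linearized swing equations and allow every finite-order linear time-invariant controller that measures frequencies and line flows. The controller knows the grid, but not the inertia and droop coefficients. We consider grids whose complement graph is connected, which include all grids of diameter at least three. We prove that one controller can restore the frequency at minimum cost for all values of the coefficients if and only if every component of the communication network is a dominating set of the grid. On a radial grid other than a star, with links along the lines, one failure already makes this impossible.

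We then assume that each node has damping ratio above $\zeta$, with no other restriction on the coefficients. If some but not all nodes are observed by every component, the least integrated frequency error is $\Theta(1/\zeta)$ as $\zeta\to0$. On a long uniform path of $n$ nodes that has lost its middle link it is $\Theta(n+\sqrt n/\zeta)$, although it can be made arbitrarily small with the link in place. As a tool, we characterize the matrices $S$ for which $M\ddot x+D\dot x+Sx=0$ is stable for all positive diagonal $M$ and $D$.
\end{abstract}

\section{Introduction}
After a change in load, a power grid has to bring supply and demand back into balance. A distributed controller for this task should have three properties.
\begin{enumerate}
\item \textbf{Optimality:} the frequency returns to its nominal value, and the imbalance is shared at minimum cost.
\item \textbf{Robustness:} this happens whatever the inertia and droop coefficients are, since they change as generators, inverters and loads come and go.
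\item \textbf{Speed:} the integral of the frequency deviation, called the time error, is small.
\end{enumerate}

Several designs assume a connected communication network. In \cite{zhao} and \cite{dorfler}, the authors give consensus-based integral controllers that are optimal and need no knowledge of the inertia. In \cite{gather}, the authors integrate a weighted average of the frequencies and broadcast the result; they prove stability when the weights match the costs. In \cite{simpson}, consensus-based control is shown to be stable for general stable plants when its gain is small enough.

Other designs use less communication. The leaky integrator of \cite{leaky} needs none, but leaves a frequency offset. In \cite{zhang}, the authors restore the frequency with partial or no communication, and trade a gap in the cost against the convergence time. In \cite{ptm}, Parandehgheibi, Turitsyn and Modiano observe that the flow on a line reveals the frequency at its far end. They use this to replace a failed link by the parallel line, and show that the equilibrium remains exactly optimal after a single failure. Their stability analysis, however, needs inequalities between the inertia, droop, susceptance and cost values.

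It is natural to hope that a better controller would remove these conditions, so that a line would be as good as a link. We show that in most cases no linear time-invariant (LTI) controller does, and we determine the order of the loss. Say that a component of the communication network \emph{observes} its own nodes and their neighbors in the power grid. Let $W$ be the set of nodes observed by all components, and let $\zeta$ be a lower bound on the damping ratios of the nodes. For the linearized model, on a grid whose complement graph is connected, there are three cases.
\begin{center}
\begin{tabular}{lcc}
\hline
$W$ & optimal for all & infimum of the time\\
 & inertia and droop & error, as $\zeta\to0$\\
\hline
all nodes & possible & $0$\\
some nodes & impossible & $\Theta(1/\zeta)$\\
empty & impossible & no controller\\
\hline
\end{tabular}
\end{center}
The second row is the typical outcome of the single failure studied in \cite{ptm}, when that failure disconnects the communication network. On a long uniform path without its middle link we also find the dependence on the size, $\Theta(n+\sqrt n/\zeta)$. Thus a loss remains even if every node is heavily damped.

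The lower bounds hold for controllers of any finite order, designed for the given grid and the given failures. They assume that only frequencies and flows are measured, and that no upper bound on inertia or droop is known.

The underlying mechanism is familiar in mechanics: a nonsymmetric stiffness can feed an oscillation, and dampers can help it to do so \cite{marsden}. We make this exact in Theorem~\ref{thm:matrix}, a second-order analogue of the $D$-stability problem; see \cite{kushel,pavani} for related notions and criteria. The closest result we know is in \cite{ahmadieh}, where the author obtains a similar block structure when $\det(S+\diag z)$ has no zeros with all $z_k$ in the upper half-plane. Inertia and damping reach only certain sectors of that half-plane, so we need a different argument. Converse passivity theorems \cite{colgate,khong} are similar in spirit, but they let the uncertain system be any passive system. Here the lines are fixed, and only two numbers per node are unknown.

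Section~\ref{sec:model} gives the model. Section~\ref{sec:unknown} reduces every controller to a static one and characterizes stability. Section~\ref{sec:fail} determines which failures can be tolerated, Section~\ref{sec:time} bounds the time error, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
The power grid is a connected graph on a set $V$ of $n\ge2$ nodes. Line $(k,l)$ has susceptance $B_{kl}>0$, and $B_{kl}=0$ when there is no line. Let $L$ be the weighted Laplacian. The \emph{complement graph} joins the pairs of distinct nodes with $B_{kl}=0$. It is connected whenever the grid has diameter at least three.

All variables are deviations from an operating point, and the grid and the controller are at rest before $t=0$. Let $\omega$ be the vector of frequencies and $\theta(t)=\int_0^t\omega$. The flow on line $(k,l)$ is $B_{kl}(\theta_k-\theta_l)$, and the model of \cite{ptm} reads
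\begin{equation}\label{eq:swing}
M\ddot\theta+D\dot\theta+L\theta=p+u .
\end{equation}
Here $p$ is a step in the unadjustable power and $u$ is the adjustable power. The positive diagonal matrices $M$ and $D$ hold the inertia and droop coefficients, and we call $(M,D)$ the \emph{plant}. Given costs $C_k>0$, the balancing input that minimizes $\frac12\sum_kC_ku_k^2$ is
\[
u^*=-c\,\one^Tp,\qquad c_k=\frac{C_k^{-1}}{\sum_lC_l^{-1}},
\]
so that $c_k>0$ and $\one^Tc=1$.

Each node measures its frequency and the flows on its lines. We let the nodes in a component of the surviving communication network share these measurements instantly. A component therefore knows $\theta_l$ at exactly the nodes it observes. A \emph{controller} is a law
\[
u=-K(s)\theta ,
\]
where $K$ is a real rational matrix and $K_{kl}=0$ unless the component of $k$ observes $l$. This covers every finite-order LTI use of the measurements, including the link-failure laws of \cite{ptm}. The set $W$ equals $V$ exactly when every component is a dominating set of the grid.

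A controller \emph{regulates} a plant if
\[
T(s)=\big(Ms^2+Ds+L+K(s)\big)^{-1}
\]
exists as a rational matrix, and $\omega(t)\to0$ and $u(t)\to u^*$ for every $p$. The Laplace transform of $\omega$ is $T(s)p$. Hence, by \eqref{eq:swing}, regulation means that $T$ has no pole in $\re s\ge0$ and
\begin{equation}\label{eq:dc}
LT(0)=I-c\one^T .
\end{equation}
As in \cite{ptm}, a controller may rely on its initialization.

For the unit imbalance $p=c$, equation \eqref{eq:dc} gives $LT(0)c=0$. Thus $\theta(\infty)=T(0)c=\tau\one$ for a scalar
\[
\tau=\int_0^\infty\omega_k(t)\,dt,\qquad k\in V,
\]
which we call the \emph{time error}. Summing \eqref{eq:swing} shows that $\int_0^\infty\one^T(p+u)\,dt=\tau\sum_kD_k$, so $\tau$ also measures how long the imbalance is left uncovered.

The damping ratio of node $k$, with its neighbors held fixed, is $D_k/(2\sqrt{M_kL_{kk}})$. For $\zeta\ge0$, define
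\[
\PP_\zeta=\{(M,D):\ D_k^2>4\zeta^2L_{kk}M_k\ \text{for all }k\}.
\]
In particular, $\PP_0$ contains all plants. Let $\tau^*(\zeta)$ be the infimum of $\tau$ over the controllers that regulate every plant in $\PP_\zeta$, and let it be $\infty$ if there are none. Lemma~\ref{lem:static} shows that for such a controller $\tau$ is positive and independent of the plant. The controller may depend on $L$, $c$, $\zeta$ and the communication network.

\section{Control under Unknown Inertia and Damping}\label{sec:unknown}

\subsection{A Two-Node Example}
The law of \cite{ptm} does need a stability condition. For two nodes without a link, it is
\[
C_1u_1=-\frac{(s+1)\theta_1+\theta_2}{s+2},\quad
C_2u_2=-\frac{\theta_1+(s+1)\theta_2}{s+2}.
\]
Take $B_{12}=M_1=M_2=1$, $D_1=D_2=0.1$, $C_1=0.1$ and $C_2=10$. Then $(s+2)\det T(s)^{-1}$ equals
\[
s^5+2.2s^4+12.51s^3+15.33s^2+12.51s+20.2 .
\]
The first column of the Routh array is approximately $1$, $2.2$, $5.54$, $14.0$, $-4.66$, $20.2$, so there are two unstable poles. For two nodes, a different controller avoids this (Corollary~\ref{cor:tree}). To decide when such a repair exists, we have to treat all controllers at once.

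\subsection{Reduction to Static Control}
Given numbers $\ell_k\ge0$, call a real square matrix $S$ \emph{$\ell$-safe} if $\det(Ms^2+Ds+S)$ has no root in $\re s>0$ for any positive diagonal $M,D$ with $D_k^2>\ell_kM_k$ for all $k$. The class $\PP_\zeta$ corresponds to $\ell_k=4\zeta^2L_{kk}$. We write $Z=\diag(z_k)$.

The first lemma lets us hold nodes fixed, or remove them by Kron reduction \cite{kron}. The remaining nodes keep their $\ell_k$.

\begin{lemma}\label{lem:safe}
Let $S$ be $\ell$-safe.
\begin{enumerate}
\item[(a)] Its principal submatrices, and its Schur complements with respect to invertible principal blocks, are $\ell$-safe. Its principal minors are nonnegative.
\item[(b)] $\det(S+Z)\ne0$ if, for all $k$,
\begin{equation}\label{eq:adm}
\re z_k\le0<\im z_k,\qquad(\im z_k)^2>\ell_k|\re z_k| .
\end{equation}
If $\ell=0$, this also holds when all $z_k$ lie in one sector $\phi<\arg z<2\phi$ with $0<\phi<\pi/2$.
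\item[(c)] $S\Lambda$ is $\ell$-safe if $\Lambda$ is diagonal with entries in $(0,1]$.
\end{enumerate}
Moreover, a limit of $\ell$-safe matrices with $\ell\to0$ is $0$-safe.
\end{lemma}
\begin{IEEEproof}
(a) For $k$ in a set $J$, replace $(M_k,D_k)$ by $(\eta^2M_k,\eta D_k)$, which preserves the constraint. As $\eta\to\infty$, the determinant divided by $\eta^{2|J|}$ tends to $\prod_{k\in J}M_ks^2$ times the characteristic polynomial for the submatrix without $J$. As $\eta\to0$, the determinant tends to $\det S_{JJ}$ times the polynomial for the Schur complement. By Hurwitz's theorem on limits of analytic functions, neither limit vanishes in $\re s>0$. A real polynomial with positive leading coefficient and no positive root is nonnegative at $0$, which gives the minors.

(b) Let $s=e^{\ii\phi}$. A point of the sector can be written as $z_k=M_ks^2+D_ks$ with $M_k,D_k>0$, which proves the second claim. A point satisfying \eqref{eq:adm} lies in the sector when $\phi$ is close to $\pi/2$, and $(M_k,D_k)\to(|\re z_k|,\im z_k)$ as $\phi\uparrow\pi/2$. So the constraint eventually holds, which proves the first claim.

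(c) The pair $(M\Lambda^{-1},D\Lambda^{-1})$ satisfies the constraint whenever $(M,D)$ does.

The last statement follows from continuity of the roots for each fixed $(M,D)$.
\end{IEEEproof}

By the matrix-tree theorem, the adjugate of $L$ is $t_L\one\one^T$ with $t_L>0$. Therefore
\begin{equation}\label{eq:det}
\det(L+cv^T)=t_L\one^Tv\qquad\text{for every }v .
\end{equation}

\begin{lemma}\label{lem:static}
If a controller regulates every plant in $\PP_\zeta$, then $K(0)=cv^T$, where $v$ is supported on $W$ and $\one^Tv=1/\tau>0$. Moreover, $S=L+cv^T$ is $\ell$-safe for $\ell_k=4\zeta^2L_{kk}$.

Conversely, if $v$ is supported on $W$, then $K=cv^T$ is a controller. It regulates, with $\tau=1/\one^Tv$, every plant for which all roots of $\det(Ms^2+Ds+L+cv^T)$ lie in $\re s<0$.
\end{lemma}
\begin{IEEEproof}
Fix a plant in $\PP_\zeta$. By \eqref{eq:dc}, the kernel of $T(0)$ lies in the span of $c$. Suppose that $T(0)$ is singular. Then its adjugate has rank one and its columns are multiples of $c$. Inverting $T$ gives
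\[
K(s)=s^{-r}\big(cw^T+O(s)\big),\qquad r\ge1,\ w\ne0 .
\]
Choose $(M,D)\in\PP_\zeta$ with $w^TM^{-1}c\ne0$, and consider the plants $(\eta^2M,\eta D)\in\PP_\zeta$. Put $s=\eps\sigma$ and $\eta=\eps^{-(r+2)/2}$. As $\eps\to0$, the corresponding matrices $\eps^rT(\eps\sigma)^{-1}$ tend to $M\sigma^2+\sigma^{-r}cw^T$, locally uniformly in $\sigma\neq0$. This limit is singular exactly when $\sigma^{r+2}=-w^TM^{-1}c$. Since $r+2\ge3$, some solution has $\re\sigma>0$. By Hurwitz's theorem, $T$ has an unstable pole for small $\eps$, a contradiction.

Hence $K$ is analytic at $0$, and $S=L+K(0)=T(0)^{-1}$. Equation \eqref{eq:dc} becomes $L=S-c\one^TS$, so $K(0)=cv^T$ with $v=S^T\one$. If $v_l\ne0$, then column $l$ of $K$ has no zero entry, so $l\in W$. From $T(0)c=\tau\one$ we get $c=\tau S\one=\tau(\one^Tv)c$.

Now repeat the scaling with any $(M,D)\in\PP_\zeta$ and $\eta=1/\eps$. Then $T(\eps\sigma)^{-1}\to M\sigma^2+D\sigma+S$, so $S$ is $\ell$-safe. Lemma~\ref{lem:safe}(a) and \eqref{eq:det} give the sign of $\one^Tv$.

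For the converse, $\one^TS=v^T$ implies $LS^{-1}=I-c\one^T$, which is \eqref{eq:dc}.
\end{IEEEproof}

\subsection{Stability}
Draw an arc from $k$ to $l\neq k$ when $S_{kl}\ne0$. The \emph{irreducible blocks} of $S$ are its principal submatrices on the strongly connected components of this graph.

\begin{theorem}\label{thm:matrix}
A real square matrix $S$ is $0$-safe if and only if, for each irreducible block $S_{XX}$, there is a positive diagonal $\Delta$ such that $\Delta S_{XX}$ is symmetric and positive semidefinite. The system $M\ddot x+D\dot x+Sx=0$ is asymptotically stable for all positive diagonal $M,D$ if and only if the same holds with ``definite'' in place of ``semidefinite''.
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:matrix}.
\end{IEEEproof}

With Lemma~\ref{lem:static} and \eqref{eq:det}, this gives an algebraic criterion for every grid and every communication network.

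\begin{corollary}\label{cor:alg}
Some controller regulates all plants if and only if, for some $v$ supported on $W$, each irreducible block of $L+cv^T$ becomes symmetric and positive definite after a positive scaling of its rows.
\end{corollary}

\section{Control under Communication Link Failures}\label{sec:fail}
We now turn Corollary~\ref{cor:alg} into a condition on the two graphs.

\subsection{Arbitrary Link Failures}
The column scaling in the next lemma will be used in Section~\ref{sec:time} to handle very large gains.

\begin{lemma}\label{lem:cut}
Let the complement graph be connected. Let $w\ne0$ have a zero entry, and let $\Lambda$ be a nonnegative diagonal matrix with $\Lambda_l>0$ whenever $w_l=0$. Then $S=L\Lambda+cw^T$ is not $0$-safe.
\end{lemma}
\begin{IEEEproof}
For $k\neq l$ we have $S_{kl}=c_kw_l-B_{kl}\Lambda_l$. Let $X$ be a strongly connected component that no arc enters, and let $H=\{l\in X:w_l\ne0\}$.

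The set $H$ is nonempty. This is clear if $X=V$. Otherwise some line has ends $k\notin X$ and $l\in X$, and $S_{kl}=0$ forces $w_l\ne0$. Also $H\ne V$, because $w$ has a zero entry.

Since the complement graph is connected, there are $l\in H$ and $k\notin H$ with $B_{kl}=0$. Then $S_{kl}=c_kw_l\ne0$, so $k\in X$. It follows that $w_k=0$ and $S_{lk}=0$. No row scaling makes $S_{XX}$ symmetric, and Theorem~\ref{thm:matrix} applies.
\end{IEEEproof}

\begin{theorem}\label{thm:dom}
Let the complement graph be connected. Some controller regulates all plants if and only if every component of the communication network is a dominating set of the grid. In that case $\tau^*(\zeta)=0$ for all $\zeta\ge0$. If $W$ is empty, then $\tau^*(\zeta)=\infty$ for all $\zeta\ge0$.
\end{theorem}
\begin{IEEEproof}
If $W=V$, take $v=\kappa c$ with any $\kappa>0$. Each component then runs its own copy of the gather-and-broadcast law of \cite{gather}. The matrix $L+\kappa cc^T$ is symmetric and positive definite, so all plants are regulated, with $\tau=1/\kappa$.

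If $W\ne V$, the vector $v$ of Lemma~\ref{lem:static} is nonzero and has a zero entry. For $\zeta=0$ this contradicts Lemma~\ref{lem:cut} with $\Lambda=I$. If $W$ is empty, no nonzero $v$ is supported on it.
\end{IEEEproof}

The theorem tells us exactly how many links the lines can replace. The \emph{domatic number} of a graph is the largest number of dominating sets into which its nodes can be partitioned. It is at most the minimum degree plus one \cite{domatic}.

\begin{corollary}
Let the grid have a connected complement graph and domatic number $d$. If links may join any two nodes, the least number of links with which some controller regulates all plants is $n-d$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:dom} there are at most $d$ components, and hence at least $n-d$ links. A tree of links on each class of a partition into $d$ dominating sets attains this number.
\end{IEEEproof}

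Consensus needs $n-1$ links. So on such a grid, if some node has only one line, flow measurements save at most one link.

\subsection{A Single Failure on a Radial Grid}
\begin{corollary}\label{cor:tree}
Let the grid be a tree with one communication link along each line and no other links. After one or more failures, some controller regulates all plants if and only if the tree is a star.
\end{corollary}
\begin{IEEEproof}
A tree that is not a star has diameter at least three. If link $(k,l)$ fails, then $W\subseteq\{k,l\}\ne V$, and Theorem~\ref{thm:dom} applies.

In a star, every component observes the center $o$. Let $v=\kappa e_o$, with $0<\kappa c_k<B_{ko}$ for each leaf $k$. Multiply row $k$ of $L+cv^T$ by $B_{ko}/(B_{ko}-\kappa c_k)$. The result is symmetric, with nonpositive off-diagonal entries and positive row sums, so it is positive definite. Corollary~\ref{cor:alg} completes the proof.
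\end{IEEEproof}

Thus the stability conditions of \cite{ptm} can be removed for the two-node system by changing the controller. For the path on four nodes, no LTI controller removes them.

\section{Control with Guaranteed Damping}\label{sec:time}
A single failure splits a connected communication network into at most two components. Both ends of any line between them belong to $W$, so $W$ is nonempty. In this situation any damping guarantee $\zeta>0$ makes regulation possible again, at a price in time error.

\subsection{Dependence on the Damping Ratio}
Give each line the resistance $1/B_{kl}$. Let $R$ be the largest effective resistance between two nodes, and let $b=\min_kL_{kk}$. The upper bound uses conventional AGC with one measured frequency, as described in \cite{gather}. Each component recovers that frequency from its own measurements, as in \cite{ptm}.

\begin{theorem}\label{thm:upper}
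On any grid, let $o\in W$ and $\zeta>0$. The controller $\dot u=-c\,\omega_o/\tau$ regulates every plant in $\PP_\zeta$, with time error $\tau$, provided that
\begin{equation}\label{eq:upper}
\tau\ \ge\ 8R+\frac{3}{\zeta}\sqrt{\frac Rb}\,.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:upper}.
\end{IEEEproof}

For small $\zeta$, no controller improves on this by more than a factor that depends only on $L$ and $c$.

\begin{theorem}\label{thm:lower}
Let the complement graph be connected and $\emptyset\ne W\ne V$. There are $a,\zeta_0>0$, depending only on $L$ and $c$, such that $\tau^*(\zeta)\ge a/\zeta$ for $0<\zeta\le\zeta_0$. Hence $\tau^*(\zeta)=\Theta(1/\zeta)$ as $\zeta\to0$.
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsection{Dependence on the Size of the Grid}
The next result shows that both terms of \eqref{eq:upper} are needed.

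\begin{theorem}\label{thm:path}
Let the grid be a path with an even number $n\ge96$ of nodes, unit susceptances and equal costs. Let the communication links run along the lines, and let the middle link fail. Then, for every $\zeta>0$,
\[
2\cdot10^{-6}\Big(n+\frac{\sqrt n}{\zeta}\Big)\le\tau^*(\zeta)\le8n+\frac{3\sqrt n}{\zeta}.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper} with $R=n-1$ and $b=1$. The lower bound, whose constant we have not optimized, is proved in Appendix~\ref{app:path}.
\end{IEEEproof}

Before the failure $W=V$, so $\tau^*(\zeta)=0$. Losing one link therefore raises the least time error from zero to at least order $n$, however large the guaranteed damping ratio is.

\section{Conclusion}\label{sec:concl}
We studied how far the replacement of links by lines, proposed in \cite{ptm}, can be taken by LTI control of the linearized grid when inertia and droop are unknown. If the complement graph is connected, optimal control of all plants is possible exactly when every communication component dominates the grid.

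When the components share an observed node but do not all dominate, a damping guarantee $\zeta$ restores optimal control, and the least time error is of order $1/\zeta$ for small $\zeta$. On a long uniform path cut in the middle, it is of order $n+\sqrt n/\zeta$.

The lower bounds use plants with large and uneven coefficients. They do not cover bounded parameter ranges, direct measurement of the loads, or nonlinear and time-varying controllers such as the sequential algorithm of \cite{ptm}.

\appendices

\section{Stability for All Inertia and Damping}\label{app:matrix}
We prove Theorem~\ref{thm:matrix}. The characteristic polynomial factors over the irreducible blocks. If $x$ is a null vector of $Ms^2+Ds+S_{XX}$, then
\[
(x^*\Delta Mx)s^2+(x^*\Delta Dx)s+x^*\Delta S_{XX}x=0 .
\]
Under the stated condition, the first two coefficients are positive and the third is nonnegative. So $\re s\le0$, with strict inequality in the definite case. This proves sufficiency. Asymptotic stability implies $\det S\ne0$, so it remains to prove necessity for a $0$-safe $S$.

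\subsection{Pairs}
Write $\pi_{kl}=S_{kl}S_{lk}$. Every $0$-safe matrix satisfies
\begin{equation}\label{eq:pairs}
0\le\pi_{kl}\le S_{kk}S_{ll},\qquad k\neq l .
\end{equation}
The upper bound is Lemma~\ref{lem:safe}(a). If $\pi_{kl}<0$, then $z_j=-S_{jj}+\ii\sqrt{-\pi_{kl}}$ for $j=k,l$ makes the $2\times2$ principal submatrix of $S+Z$ singular, contrary to Lemma~\ref{lem:safe}(b).

\subsection{Reducing a Cycle to a Triangle}
Call a cyclic sequence of $r\ge3$ distinct indices \emph{balanced} if the product of the entries of $S$ along it equals the product in the reverse direction. We claim that all such cycles are balanced.

Otherwise, take a $0$-safe matrix of least order that has an unbalanced cycle. By Lemma~\ref{lem:safe}(a) the cycle uses all indices. Number them $1,\dots,r$ along the cycle, so that the forward product $\alpha$ is nonzero. Let $\beta\ne\alpha$ be the reverse product.

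\emph{There are no chords.} Suppose that $S_{kl}\ne0$ for distinct indices that are not consecutive on the cycle. Let $\alpha_1$ and $\alpha_2$ be the forward products from $l$ to $k$ and from $k$ to $l$, and let $\beta_1$ and $\beta_2$ be the reverse products along the same two paths. Shorter cycles are balanced, so
\[
S_{kl}\alpha_1=S_{lk}\beta_1,\qquad S_{lk}\alpha_2=S_{kl}\beta_2 .
\]
The first equation gives $S_{lk}\ne0$. Their product then gives $\alpha=\beta$, a contradiction.

\emph{The diagonal is positive.} Suppose, say, that $S_{11}=0$. Then \eqref{eq:pairs} gives $S_{21}=S_{1r}=0$, so
\[
\det(S+Z)=z_1F(z_2,\dots,z_r)-(-1)^r\alpha ,
\]
where $F$ is the minor without index $1$. Choose $\xi\in\{e^{\ii\pi/r},e^{2\ii\pi/r}\}$ with $\xi^r=(-1)^r\alpha/|\alpha|$. Set $z_2=\dots=z_r=\rho\xi$ and $z_1=(-1)^r\alpha/F$. As $\rho\to\infty$, we have $z_1\sim|\alpha|\rho^{1-r}\xi$. Since $0<\arg\xi<\pi$, all $z_k$ eventually lie in one of the sectors of Lemma~\ref{lem:safe}(b), a contradiction.

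\emph{The length is three.} If $r\ge4$, the Schur complement of $S_{rr}$ has a cycle with products $-\alpha/S_{rr}$ and $-\beta/S_{rr}$. This contradicts minimality.

\subsection{Excluding a Triangle}
Let $r=3$ and $a=S_{33}+z_3$. Expanding the determinant gives
\begin{align*}
\det(S+Z)&=a\,\big(y_1y_2-h(a)\big),\\
y_k&=S_{kk}+z_k-\pi_{k3}/a,\qquad k=1,2,\\
h(a)&=\pi_{12}-(\alpha+\beta)/a+\pi_{13}\pi_{23}/a^2 .
\end{align*}
These formulas hold under any relabeling of the indices. We find a labeling and a real $a_0\ne0$ with
\begin{equation}\label{eq:a0}
a_0\le S_{33},\qquad h(a_0)<0,\qquad S_{11}>\pi_{13}/a_0 .
\end{equation}

Note that $\alpha\beta=\pi_{12}\pi_{13}\pi_{23}\ge0$. If $\alpha\beta=0$, label the indices so that $\pi_{13}=0$. Take $a_0$ close to zero, with the sign of $\alpha+\beta\neq0$.

If $\alpha\beta>0$, let $\gamma_1,\gamma_2,\gamma_3$ have the sign of $\alpha$ and satisfy $\gamma_k\gamma_l=\pi_{kl}$ for $k\ne l$. Then $(\gamma_1\gamma_2\gamma_3)^2=\alpha\beta$. Since $\alpha\ne\beta$,
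\[
h(\gamma_3)=\frac{2\gamma_1\gamma_2\gamma_3-\alpha-\beta}{\gamma_3}<0 .
\]
On the other hand, $h(S_{33})$ is the product of the off-diagonal entries of the Schur complement of $S_{33}$. It is nonnegative by \eqref{eq:pairs}. So $S_{33}\ne\gamma_3$, and by symmetry $S_{kk}\ne\gamma_k$ for every $k$. By \eqref{eq:pairs}, at most one index has $S_{kk}<\gamma_k$. Label two indices with $S_{kk}>\gamma_k$ as $1$ and $3$. Then $a_0=\gamma_3$ satisfies \eqref{eq:a0}.

Now define $z_1,z_2$ by $y_1=\rho e^{\ii\pi/4}$ and $y_2=h(a)/y_1$, so that $\det(S+Z)=0$. For $a=a_0$ and small $\rho>0$, conditions \eqref{eq:a0} put $z_1$ and $z_2$ in the open second quadrant. They stay there for $a=a_0+\ii\eps$ with small $\eps>0$, and then $\re z_3\le0<\im z_3$. This contradicts Lemma~\ref{lem:safe}(b), so all cycles are balanced.

\subsection{Constructing the Scaling}
Within an irreducible block, every arc lies on a directed cycle. Balance and \eqref{eq:pairs} show that $S_{kl}\neq0$ implies $S_{kl}S_{lk}>0$. The positive ratios $S_{kl}/S_{lk}$ multiply to one around every cycle. As in Kolmogorov's reversibility criterion \cite{kelly}, multiplying them along paths from a fixed index defines numbers $\Delta_k>0$ with $\Delta_kS_{kl}=\Delta_lS_{lk}$. The symmetric matrix $\Delta S_{XX}$ has nonnegative principal minors, so it is positive semidefinite.

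\section{Stability with One Measured Frequency}\label{app:upper}
We prove Theorem~\ref{thm:upper}. Fix a plant in $\PP_\zeta$. By Lemma~\ref{lem:static}, it suffices to show that
\[
\chi_\kappa(s)=\det(Ms^2+Ds+L+\kappa ce_o^T)
\]
has all its roots in $\re s<0$ for $0<\kappa\le1/\tau$.

The polynomial $\chi_0$ has a root at $0$, which is simple because $\chi_0'(0)=t_L\sum_kD_k$. Its other roots lie in $\re s<0$, by the quadratic equation in Appendix~\ref{app:matrix}. Since $\chi_\kappa(0)=t_L\kappa>0$, the root at $0$ becomes negative for small $\kappa>0$, and no root returns to $0$. By continuity, we only have to exclude roots $s=\ii\nu$ with $\nu>0$.

Put $\alpha=\kappa R$ and $\beta=\kappa^2R/(\zeta^2b)$. Condition \eqref{eq:upper} gives $8\alpha+3\sqrt\beta\le1$. Hence $8\alpha+9\beta\le1$, and
\begin{equation}\label{eq:ab}
8(\alpha+\beta)<1 .
\end{equation}
For a nonempty proper subset $A\subset V$, the entries of $L_{AA}^{-1}$ lie in $[0,R]$. Indeed, they are the potentials produced by a unit current when $V\setminus A$ is grounded.

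Suppose that $\ii\nu$ is a root. Let $m_k=M_k\nu^2$, $d_k=D_k\nu$ and $z_k=-m_k+\ii d_k$, so that $d_k^2>4\zeta^2bm_k$. There is a vector $x$ with $\max_k|x_k|=1$ and
\begin{equation}\label{eq:mode}
Lx=-Zx-\kappa cx_o .
\end{equation}
Let $\delta=\max_k|x_k-x_o|$. Multiplying \eqref{eq:mode} by $x^*$ and taking imaginary parts gives
\[
\sum_kd_k|x_k|^2\le\kappa\min(1,\delta).
\]
Let $A=\{k:|x_k|>1/2\}$, $d=\sum_{k\in A}d_k$ and $m=\sum_{k\in A}m_k$. Then
\begin{equation}\label{eq:dm}
0<d\le4\kappa\min(1,\delta),\qquad
m\le\frac{d^2}{4\zeta^2b}\le\frac{\kappa d}{\zeta^2b}.
\end{equation}

\textbf{Case I:} $A\ne V$. Let $y_k=|x_k|-1/2$. For $k\in A$, equation \eqref{eq:mode} gives
\[
(Ly)_k\le\re\frac{\bar x_k(Lx)_k}{|x_k|}\le m_k+\kappa c_k .
\]
Since $y\le0$ outside $A$, we have $(L_{AA}y_A)_k\le m_k+\kappa c_k$. Applying $L_{AA}^{-1}$ and \eqref{eq:dm} yields
\[
\tfrac12\le R(m+\kappa)\le4\beta+\alpha ,
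\]
which contradicts \eqref{eq:ab}.

\textbf{Case II:} $A=V$. Summing the rows of \eqref{eq:mode} gives $\kappa|x_o|\le m+d$. So the right side of \eqref{eq:mode} has $1$-norm at most $2(m+d)$. The vector $x-x_o\one$ vanishes at $o$, so grounding $o$ gives $\delta\le2R(m+d)$. By \eqref{eq:dm},
\[
d\le8\kappa R(m+d)\le8(\beta+\alpha)d ,
\]
which again contradicts \eqref{eq:ab}.

\section{Lower Bound for Light Damping}\label{app:lower}
We prove Theorem~\ref{thm:lower}. Suppose that no such $a$ and $\zeta_0$ exist. Since $\|v\|_1\ge1/\tau$, Lemma~\ref{lem:static} gives a sequence of pairs $(\zeta,v)$ with
\[
\zeta\to0,\qquad\zeta/\|v\|_1\to0 ,
\]
such that $v$ has a zero entry and $S=L+cv^T$ is $\ell$-safe for $\ell_k=4\zeta^2L_{kk}$. We pass to subsequences freely, and assume that the position of the zero entry is fixed.

\textbf{Case I:} $\|v\|_1$ stays away from zero. Divide column $l$ of $S$ by $1+|v_l|$. Along a subsequence, the result tends to $L\Lambda+cw^T$, where $\Lambda_l+|w_l|=1$, $w\ne0$, and $w$ has a zero entry. The limit is $0$-safe by Lemma~\ref{lem:safe}, which contradicts Lemma~\ref{lem:cut}.

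\textbf{Case II:} $\eps=\|v\|_1\to0$ and $v/\eps\to w\ne0$. We tune two nodes to the same frequency and place a strong damper between them.

Since the complement graph is connected, there are nonadjacent nodes $x,y$ with $w_x=0\ne w_y$. Choose such a pair with the fewest lines between them, and take a shortest path from $x$ to $y$. Let $x'$ be the node after $x$, and let $J$ be the possibly empty set of nodes strictly between $x'$ and $y$. Nodes in $J$ are not adjacent to $x$, so $w$ vanishes on $J$ by minimality.

Restrict $S$ to this path and take the Schur complement of $S_{JJ}$, which is invertible for small $\eps$. Label $x,x',y$ as $1,2,3$. We obtain an $\ell$-safe matrix $\tilde S$ that tends to the corresponding reduction $\tilde L$ of $L$. The matrix $\tilde L$ is symmetric, with $\tilde L_{11},\tilde L_{33}>0$ and $\beta=\tilde L_{12}\tilde L_{23}>0$. The entries $S_{xk}$ and $S_{kx}$ for $k\in J$ are $o(\eps)$, and so is $S_{yx}$. Hence
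\[
\tilde S_{13}=\eps\gamma+o(\eps),\qquad\tilde S_{31}=o(\eps),
\]
where $\gamma=c_xw_y\ne0$.

Let $z_2=\ii/(\eps\eta)$, with $\eta>0$ to be fixed below. Then $-1/(\tilde S_{22}+z_2)=\ii\eps\eta+O(\eps^2)$. Eliminating index $2$ from $\tilde S+\diag(0,z_2,0)$ leaves a complex matrix $Y$ with
\begin{align*}
&\eps^{-2}Y_{13}Y_{31}\to\ii\eta\beta(\gamma+\ii\eta\beta),\\
&\re Y_{kk}\to\tilde L_{kk},\quad
\eps^{-1}\im Y_{kk}\to\eta\tilde L_{k2}^2,\quad k=1,3 .
\end{align*}
The first limit is not real. Let $q$ be its square root in the upper half-plane. As $\eta\to0$, $\im q\sim\sqrt{\eta\beta|\gamma|/2}$. So we can fix $\eta$ with $\im q>\eta\tilde L_{k2}^2$ for $k=1,3$. Using the same branch, set
\[
z_k=-Y_{kk}+\sqrt{Y_{13}Y_{31}},\qquad k=1,3 .
\]
Then $\det(\tilde S+Z)=0$. For small $\eps$, the real parts of $z_1$ and $z_3$ are negative and bounded, and their imaginary parts exceed a positive constant times $\eps$. Since $\ell_k=o(\eps^2)$ and $\re z_2=0$, all three numbers eventually satisfy \eqref{eq:adm}. This contradicts Lemma~\ref{lem:safe}(b).

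\section{Lower Bound on a Path}\label{app:path}
We prove the lower bound in Theorem~\ref{thm:path}. Label the nodes by the half-integers $\pm\frac12,\dots,\pm\frac{n-1}2$, so that $W=\{\pm\frac12\}$ and $c=\one/n$. Take a controller that regulates $\PP_\zeta$. Let $v_\pm$ be the entries at $\pm\frac12$ of its vector $v$, and let $\kappa=v_++v_-=1/\tau>0$. By symmetry, assume $v_+\ge v_-$.

\subsection{Reduction to Three Nodes}
Let $m$ be the largest odd integer with $96m\le n$. Then
\[
m>\frac n{288},\qquad\Gamma:=\frac n{2m}-2\ge46 .
\]
Delete from $S=L+cv^T$ the nodes $k\le-m/2$. Keep the nodes $m/2$, $3m/2$ and $5m/2$, and eliminate all others.

To compute the Schur complement, set $\theta=0$ on the deleted nodes and $\theta=y_1,y_2,y_3$ on the kept nodes. On the eliminated nodes we must solve $(L\theta)_k+\mu=0$, where $\mu=v^T\theta/n$. Given $\mu$, the solution is unique, and for $|k|\le m/2$ it is
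\[
\theta_k=y_1\Big(\frac12+\frac km\Big)+\frac\mu2\Big(k^2-\frac{m^2}4\Big).
\]
Substituting $k=\pm\frac12$ into the definition of $\mu$ gives the unique value $\mu=gy_1/m^2$, where
\begin{equation}\label{eq:g}
g=m^2\,\frac{\kappa/2+(v_+-v_-)/(2m)}{n+\kappa(m^2-1)/8}
\ \ge\ \frac{4\lambda}{8+\lambda}
\end{equation}
and $\lambda=\kappa m^2/n$. In particular, the eliminated block is invertible and $g>0$.

Each segment of $m$ lines acts as one line of susceptance $1/m$, and passes half of the terms $\mu$ at its interior nodes to each end. The tail beyond $5m/2$ passes all of its terms to that node. The three kept nodes thus receive $m\mu$, $m\mu$ and $(n/2-2m)\mu$. So $m$ times the Schur complement is
\[
\hat S=\begin{bmatrix}2+g&-1&0\\ g-1&2&-1\\ g\Gamma&-1&1\end{bmatrix}.
\]
The kept nodes have $L_{kk}=2$. By Lemma~\ref{lem:safe}(a) and the scaling by $m$, the matrix $\hat S$ is $\ell$-safe with $\ell_k=8\zeta^2m$.

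\subsection{Instability with Negligible Inertia}
Take $D=\diag(2+g,1,1)$ and let $M\to0$, which is allowed for every $\zeta$. The characteristic polynomial tends to
\[
(2+g)(s^3+4s^2)+(7+5g)s+1+(2+\Gamma)g .
\]
By the Routh--Hurwitz test, this cubic has roots in $\re s>0$ when $(\Gamma-18)g>27$. Such roots persist for small $M$. Since $\Gamma\ge46$, we conclude that $g<1$.

\subsection{Instability by Resonance}
Let
\begin{align*}
z_1&=-2+g(1+\ii)\Big(1-\frac{1-g}\Gamma\Big),\\
z_2&=-2+\frac{3-\Gamma+\ii(\Gamma-1)}{2g},\\
z_3&=-1+\frac{g(3+\ii)}5 .
\end{align*}
Direct multiplication shows that
\[
\begin{bmatrix}-\Gamma& g(1+\ii)& 2+\ii\end{bmatrix}(\hat S+Z)=0 .
\]
Since $0<g<1$ and $\Gamma\ge46$, each $z_k$ lies in the open second quadrant and satisfies $(\im z_k)^2>(g^2/25)|\re z_k|$. Lemma~\ref{lem:safe}(b) therefore forces $g^2/25<8\zeta^2m$.

\subsection{Combining the Two Bounds}
We have shown that $g<\min(1,\,5\zeta\sqrt{8m})$. By \eqref{eq:g}, $g<1$ implies $\lambda<4$, and hence $\lambda<3g$. Using $m>n/288$,
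\[
\tau=\frac{m^2}{n\lambda}>\frac{m^2}{3ng}
>\max\Big(\frac n{248832},\ \frac{\sqrt n}{207360\,\zeta}\Big).
\]
Therefore $n+\sqrt n/\zeta<456192\,\tau$, which gives the stated bound.

\end{document}
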